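# Tight Bounds on the Strength of Cutting Planes for Pairwise Pseudoknot-Free RNA Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the known description of the RNA Sequence Alignment polytope can be strengthened. We consider two sequences of length at most $n$, a pseudoknot-free structure on the first, and arbitrary nonnegative weights. The extended clique relaxation then has integrality gap at most $1+H_h$, where $h$ is the number of hairpins and $H_h$ is the harmonic number. Its worst-case gap is $(1+o(1))\ln n$. Our main result is that all valid inequalities with integer coefficients of absolute value at most $\Delta$, taken together, have worst-case gap $\Theta(1+\log n/\log(\Delta+1))$. Hence no class of inequalities with bounded integer coefficients improves the worst case of the extended cliques by more than a constant factor. The lower bounds are explicit and need no complexity assumption.

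*Key words:* RNA Sequence Alignment; Polyhedral Combinatorics; Cutting Planes; Integrality Gap

## 1 Introduction

Related RNA molecules often conserve their base pairs better than their letters, so an alignment of two such molecules should be rewarded for both. Kececioglu, Lenhof, Mehlhorn, Mutzel, Reinert and Vingron [8] treated this task with polyhedral combinatorics. They found several classes of facet-defining inequalities and used them in a branch-and-cut algorithm. They left open the complete description of the polytope for two sequences. We determine how much a search for further classes can achieve in the worst case.

### The RNA Sequence Alignment Problem

In the *RNA Sequence Alignment Problem* (RSA) the base pairs of the first sequence are given. An alignment earns a weight for each pair of aligned positions, and a further weight for each base pair that it carries over to the second sequence. The nontrivial inequalities of [8] are the mixed cycle, base pair, extended clique and odd cycle inequalities. All their coefficients are $0$, $1$ or $-1$.

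We concentrate on two sequences and structures without pseudoknots. This case can be solved in polynomial time by dynamic programming (see Bafna et al. [1]), so NP-hardness is no obstacle to a good description.

### The strength of a class of inequalities

As Goemans [7] did for the Traveling Salesman Problem, we judge inequalities by the worst-case ratio of the bounds they give. For pseudoknot-free inputs of length at most $n$ with nonnegative weights, we prove the following.

- The base pair and extended clique inequalities have gap at most $1+H_h$ on every input with $h$ hairpins (Theorem 7). Their worst-case gap lies between $\ln n-3\ln\ln n-O(1)$ and $\ln n+2$ (Theorem 8).
- The set of *all* valid inequalities with integer coefficients in $[-\Delta,\Delta]$ and arbitrary right-hand sides has worst-case gap $\Theta(1+\log n/\log(\Delta+1))$, with absolute constants (Theorem 12).

Thus the extended cliques are already optimal, up to a constant factor, among all classes with bounded integer coefficients. A constant gap, and in particular a complete description, requires coefficients of size $n^{\Omega(1)}$.

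The closest earlier results concern graph coloring. Kostochka and Kratochvíl [9] showed that polygon-circle graphs with independence number $\alpha$ can be covered by $O(\alpha\log\alpha)$ cliques. Theorem 7 is a weighted counterpart for objects that occupy an interval in each of two sequences. Kostochka, and later Davies [4], constructed circle graphs whose chromatic number exceeds the clique number by a logarithmic factor. The proof of Theorem 8 borrows from these constructions the idea of using intervals of many lengths with harmonic multiplicities.

For stable set polytopes of arbitrary graphs, the strength of $0/1$ inequalities corresponds to the quotient of the fractional chromatic number and the Hall ratio. Blumenthal et al. [3] and Dvořák et al. [6] showed that this quotient is unbounded. Steiner [12] obtained $\Omega(\log n/(\log\log n)^3)$ with layered random graphs. We also use geometrically weighted layers. However, our conflicts must come from a nested RNA structure, and a tight bound leaves no room for $\log\log n$ factors. We achieve this by aligning trees of different degrees. On the algorithmic side, Blažević et al. [2] study the separation of clique inequalities for mappings between unordered trees.

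### Guide to the paper

Section 2 describes the conflicts in a pseudoknot-free input and defines the relaxations. Section 3 proves the bounds. Section 4 draws consequences for branch-and-cut algorithms, and shows that the logarithmic bound for extended cliques fails with pseudoknots. Section 5 discusses the scope of the results.

## 2 A graph-theoretic characterization of pseudoknot-free alignments

We use the model of [8] for two sequences $S_1$ and $S_2$. The *base pairs* are disjoint pairs $(i,i')$, $i<i'$, of positions of $S_1$. They are *pseudoknot-free* if any two of the intervals $[i,i']$ are nested or disjoint. A *hairpin* is a base pair that encloses no other.

The input also contains a set $E$ of *alignment edges* $(i,j)$, each joining a position of $S_1$ to a position of $S_2$. Two distinct alignment edges $(i,j)$ and $(i',j')$ are *in conflict* unless $(i-i')(j-j')>0$.

Suppose that $(i,i')$ is a base pair and that positions $j<j'$ of $S_2$ carry complementary letters. If $(i,j),(i',j')\in E$, these two edges *generate* a *base pair edge* $b$, and we write $I(b)=[i,i']$ and $J(b)=[j,j']$. Let $B$ be the set of base pair edges. We call the whole input an *RSA graph* $G$. Its *length* is $\max\{|S_1|,|S_2|\}$.

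We regard an alignment edge as its own only generating edge. Two members of $E\cup B$ are in conflict if a generating edge of one is in conflict with a generating edge of the other. An *RSA alignment* is a conflict-free subset of $E\cup B$ that contains the generating edges of all its members. The *RSA polytope* $P(G)\subseteq\mathbb R^{E\cup B}$ is the convex hull of the incidence vectors of RSA alignments.

For $b,b'\in B$ we say that $b'$ is *inside* $b$ if $I(b')$ and $J(b')$ lie in the interiors of $I(b)$ and $J(b)$, respectively. We say that $b$ *precedes* $b'$ if $I(b)$ and $J(b)$ lie entirely to the left of $I(b')$ and $J(b')$, respectively. Both relations are strict partial orders.

**Lemma 1** *Distinct base pair edges with a common generating edge are in conflict. If $G$ is pseudoknot-free, two distinct base pair edges are not in conflict if and only if one is inside the other or one precedes the other.*

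**Proof.** If they share a generating edge, they use the same base pair of $S_1$. Their other generating edges are then distinct and start in the same position, so they are in conflict.

Otherwise, absence of conflict means that the four generating edges have distinct ends in each sequence and appear in the same order in both. Without pseudoknots, the two intervals in $S_1$ are nested or disjoint. This gives the two alternatives. $\square$

### 2.1 Two relaxations of the RSA polytope

We write $x(F)=\sum_{f\in F}x_f$. An *extended clique* is a set of pairwise conflicting members of $E\cup B$.

**Definition 2** *The polytope $Q_{\rm ext}(G)$ is given by $x\ge0$ and*

$$\sum_{b\in B\text{ generated by }e}x_b\le x_e\qquad\text{for all }e\in E,\tag{1}$$

$$x(K)\le1\qquad\text{for all extended cliques }K.\tag{2}$$

*For an integer $\Delta\ge1$, the polytope $Q_\Delta(G)$ is given by all inequalities $a^Tx\le a_0$ that are valid for $P(G)$ and have $a\in\{-\Delta,\dots,\Delta\}^{E\cup B}$.*

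The inequalities (1) are the *base pair inequalities*. Clearly

$$P(G)\subseteq Q_\Delta(G)\subseteq Q_1(G)\subseteq Q_{\rm ext}(G)\subseteq[0,1]^{E\cup B}.$$

Put $\mathrm{opt}(w)=\max\{w^Tx\mid x\in P(G)\}$. The *gap* of a relaxation $Q\supseteq P(G)$ is the supremum of $w^Tx/\mathrm{opt}(w)$ over $x\in Q$ and nonzero $w\ge0$. By continuity, it does not change if we require strictly positive weights. Let $\gamma_{\rm ext}(n)$ and $\gamma_\Delta(n)$ be the largest gaps of $Q_{\rm ext}(G)$ and $Q_\Delta(G)$ over pseudoknot-free RSA graphs of length at most $n$.

### 2.2 A reduction to base pair edges

A subset of $B$ is *stable* if it is conflict-free, and a *clique* if its members are pairwise in conflict. For $c\in\mathbb R^B_{\ge0}$ let $\alpha(c)$ be the largest weight of a stable set. A stable set together with its generating edges is an RSA alignment. Hence $\mathrm{opt}(w)=\alpha(w)$ whenever $w\ge0$ vanishes on $E$.

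We extend $y\in\mathbb R^B_{\ge0}$ to $\hat y\in\mathbb R^{E\cup B}$ by letting $\hat y_e$ be the sum of $y_b$ over all $b$ generated by $e$.

**Lemma 3** *Let $G$ be any RSA graph and $y\in\mathbb R^B_{\ge0}$.*

1. *If $y(K)\le1$ for every clique $K\subseteq B$, then $\hat y\in Q_{\rm ext}(G)$.*
2. *If $c^Ty\le\alpha(c)$ for every $c\in\{0,\dots,3\Delta\}^B$, then $\hat y\in Q_\Delta(G)$.*

**Proof.** For the first claim, note that $\hat y$ satisfies (1) with equality. Given an extended clique $K$, form $K^*\subseteq B$ by replacing each alignment edge in $K$ by the base pair edges it generates. No edge $b$ arises twice, since $K$ contains at most one of $b$ and its two generating edges. Edges arising from different members of $K$ inherit their conflict. Edges arising from the same member are in conflict by Lemma 1. Thus $\hat y(K)=y(K^*)\le1$.

For the second claim, let $a^Tx\le a_0$ be one of the inequalities defining $Q_\Delta(G)$. For $b$ generated by $e$ and $f$, put $c_b=a_b+a_e+a_f$. Then $a^T\hat y=c^Ty$. The members of a stable set $T$ share no generating edges, so validity gives $c(T)\le a_0$.

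Let $c^+\in\{0,\dots,3\Delta\}^B$ be the positive part of $c$. Since subsets of stable sets are stable, $\alpha(c^+)\le a_0$. Hence $a^T\hat y\le(c^+)^Ty\le\alpha(c^+)\le a_0$. $\square$

## 3 Studying the relaxations

### 3.1 Mathematical preliminaries

We write $H_h=\sum_{k=1}^h1/k$. We need two classical facts on partial orders.

**Theorem 4** *[5,11] A finite partial order whose antichains have at most $k$ elements can be partitioned into at most $k$ chains. One whose chains have at most $k$ elements can be partitioned into at most $k$ antichains.*

The next lemma is the standard weighted form of the second statement.

**Lemma 5** *Let $X$ be a finite partial order with weights $w\ge0$. Let $W(e)$ be the largest weight of a chain with greatest element $e$. For every $\eta>0$ the layer*

$$X_\eta=\{e\in X\mid W(e)-w_e<\eta\le W(e)\}$$

*is an antichain. Moreover, $w^Tx=\int_0^\infty x(X_\eta)\,d\eta$ for all $x\in\mathbb R^X$.*

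**Proof.** If $e<f$, then $W(e)\le W(f)-w_f$, so no layer contains both. The values $\eta$ with $e\in X_\eta$ form an interval of length $w_e$. $\square$

Both of our lower bounds use the following fact.

**Lemma 6** *Let $\mathcal F_1,\dots,\mathcal F_N$ be families of nonempty intervals of $\{1,\dots,M\}$ such that*

- *no member of $\mathcal F_r$ contains another member of $\mathcal F_r$, and*
- *for $r<r'$, no member of $\mathcal F_r$ lies entirely to the left of a member of $\mathcal F_{r'}$.*

*Then there are points $z_1,\dots,z_N$ such that fewer than $M$ pairs $(r,J)$ with $J\in\mathcal F_r$ have $z_r\notin J$.*

**Proof.** Ignore empty families, and let $z_r$ be the smallest right endpoint in $\mathcal F_r$. A member of $\mathcal F_r$ that misses $z_r$ has its left endpoint beyond $z_r$. By the first condition, left endpoints within $\mathcal F_r$ are distinct. By the second, all left endpoints in later families are at most $z_r$. The pairs in question therefore have distinct left endpoints in $\{2,\dots,M\}$. $\square$

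### 3.2 The strength of the extended clique inequalities

**Theorem 7** *If $G$ is pseudoknot-free and has $h$ hairpins, then $Q_{\rm ext}(G)$ has gap at most $1+H_h$.*

**Proof.** Let $w\ge0$ and $x\in Q_{\rm ext}(G)$, and write $\mathrm{opt}=\mathrm{opt}(w)$.

Order $E$ by $(i,j)<(i',j')$ if $i<i'$ and $j<j'$. Chains are RSA alignments, so the layers of Lemma 5 are empty for $\eta>\mathrm{opt}$. Antichains are extended cliques. Hence $\sum_{e\in E}w_ex_e\le\mathrm{opt}$.

Now order $B$ by $b'<b$ if $b'$ is inside $b$, and consider a layer $B_\eta$. By Lemma 1, two of its members are in conflict unless one precedes the other. Suppose that $b_1,\dots,b_k\in B_\eta$ and that each precedes the next. The intervals $I(b_j)$ are disjoint and each contains a hairpin, so $k\le h$. Each $b_j$ is also the outermost member of a nested chain of weight at least $\eta$. These $k$ chains are disjoint and their union is stable, so $k\eta\le\mathrm{opt}$.

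Apply Theorem 4 to the order "precedes" on $B_\eta$. It partitions $B_\eta$ into at most $\min\{h,\lfloor\mathrm{opt}/\eta\rfloor\}$ cliques. Therefore

$$\sum_{b\in B}w_bx_b\le\int_0^\infty\min\{h,\lfloor\mathrm{opt}/\eta\rfloor\}\,d\eta=\sum_{k=1}^h\frac{\mathrm{opt}}k .$$

Adding the two bounds proves the theorem. $\square$

The leading constant is best possible, even for a row of unbranched stems.

**Theorem 8** *For pseudoknot-free RSA graphs of length at most $n$,*

$$\ln n-3\ln\ln n-O(1)\le\gamma_{\rm ext}(n)\le\ln n+2 .$$

**Proof.** The upper bound follows from Theorem 7. For the lower bound let $n$ be large, and put

$$L=\lceil\ln n\rceil,\qquad M=\lfloor n/(4L^3)\rfloor,\qquad N=LM.$$

Define $\ell_1=M$ and $\ell_{i+1}=\lfloor(1-1/L)\ell_i\rfloor$. Let $D$ be the last index with $\ell_D\ge1$. Then $\ell_1>\dots>\ell_D>\ell_{D+1}=0$ and $D\le1+L\ln M\le2L^2$.

Let $S_1$ consist of $N$ blocks $\mathtt A^D\mathtt U^D$, and $S_2$ of $M$ such blocks. Both lengths are at most $n$. In each block of $S_1$, pair the $i$-th $\mathtt A$ with the $i$-th last $\mathtt U$. Let $E$ contain all possible alignment edges.

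Let $1\le r\le N$, and let $J=\{s,\dots,t\}\subseteq\{1,\dots,M\}$ have $\ell_i$ elements, where $i\le D$. Denote by $b(r,J)$ the edge that aligns the $i$-th base pair of block $r$ with the $i$-th $\mathtt A$ of block $s$ and the $i$-th last $\mathtt U$ of block $t$. By Lemma 1, two distinct such edges are not in conflict exactly if they can be named $b(r,J)$ and $b(r',J')$ so that

- $r=r'$ and $J'\subsetneq J$, or
- $r<r'$ and $J$ lies entirely to the left of $J'$.

Set

$$w_{b(r,J)}=\ell_i-\ell_{i+1},\qquad y_{b(r,J)}=\frac1{(N+M)\ell_i}.$$

All other entries of $w$ and $y$ are zero, and we disregard the corresponding edges.

In a stable set, the edges with a given $r$ form a nested chain. Its weight is at most $|J|$, where $b(r,J)$ is its outermost edge. These outermost intervals are disjoint for different $r$. Hence $\mathrm{opt}(w)\le M$.

Next let $K$ be a clique, and put $\mathcal F_r=\{J\mid b(r,J)\in K\}$. Lemma 6 applies and gives points $z_r$. We bound the intervals through $z_r$ by a random chain argument in the manner of Lubell [10].

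Choose $\theta$ uniformly in $[0,1)$. For each $\ell\ge1$ take the interval of $\ell$ integers that starts at $z_r-\lfloor\theta\ell\rfloor$. When $\ell$ grows by one, $\lfloor\theta\ell\rfloor$ grows by zero or one, so these intervals form a chain. A given interval $J\ni z_r$ belongs to this chain with probability $1/|J|$. The chain contains at most one member of $\mathcal F_r$, and so

$$\sum_{J\in\mathcal F_r,\ z_r\in J}\frac1{|J|}\le1 .$$

Fewer than $M$ members of $K$ are not counted in these $N$ sums, and each has $1/|J|\le1$. Thus $y(K)\le1$, and $\hat y\in Q_{\rm ext}(G)$ by Lemma 3.

Every integer $k$ with $\ell_{i+1}<k\le\ell_i$ exceeds $(1-1/L)\ell_i$. It follows that

$$\sum_{i=1}^D\frac{\ell_i-\ell_{i+1}}{\ell_i}\ge\Big(1-\frac1L\Big)H_M\ge\ln M-1 .$$

There are more than $M-\ell_i$ intervals with $\ell_i$ elements, and $\sum_i(\ell_i-\ell_{i+1})=M$. Hence

$$\frac{w^T\hat y}{\mathrm{opt}(w)}\ge\frac N{N+M}\sum_{i=1}^D\frac{M-\ell_i}M\cdot\frac{\ell_i-\ell_{i+1}}{\ell_i}\ge\frac L{L+1}(\ln M-2)\ge\ln M-3 .$$

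This is $\ln n-3\ln\ln n-O(1)$. $\square$

### 3.3 The strength of inequalities with bounded coefficients

We now construct a point that satisfies every valid inequality with small integer coefficients.

Fix integers $q\ge2$ and $d\ge0$. A *cell* of depth $i$, $0\le i\le d$, is an interval $[zq^{-i},(z+1)q^{-i})$ with $z\in\{0,\dots,q^i-1\}$. The cells form a complete ordered $q$-ary tree $T_1$. Let $T_2$ be the complete ordered $2q$-ary tree of depth $d$. It has $m=(2q)^d$ leaves. Two distinct nodes of a tree are *unrelated* if neither is an ancestor of the other. In that case one is *left of* the other.

The *word* of an ordered tree is obtained by a depth-first traversal that writes $\mathtt A$ on entering a node and $\mathtt U$ on leaving it. Let $S_1$ consist of $m$ copies of the word of $T_1$, where the two letters of each node form a base pair. Let $S_2$ be the word of $T_2$, and let $E$ contain all possible alignment edges. The resulting RSA graph $G_{q,d}$ is pseudoknot-free. Its length is at most

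$$4mq^d=4(2q^2)^d .$$

Let $1\le r\le m$, and let $u\in T_1$ and $v\in T_2$ have the same depth. Denote by $b(r,u,v)$ the edge that aligns the letters of $u$ in copy $r$ with the letters of $v$. From now on we consider only these base pair edges. By Lemma 1, two distinct ones are not in conflict exactly if they can be named $b(r,u,v)$ and $b(r',u',v')$ so that one of the following holds.

- **(I)** $r=r'$, $u'$ is a proper descendant of $u$, and $v'$ is a proper descendant of $v$.
- **(P)** $v$ is left of $v'$, and either $r<r'$, or $r=r'$ and $u$ is left of $u'$.

For $u$ and $v$ of depth $i$ set

$$w_{b(r,u,v)}=(2q)^{-i},\qquad y_{b(r,u,v)}=\frac{q^{-i}}{4m}.$$

All other entries of $w$ and $y$ are zero.

**Lemma 9** *We have $w^T\hat y=(d+1)/4$ and $\mathrm{opt}(w)\le2$.*

**Proof.** There are $mq^i(2q)^i$ edges of depth $i$, so each depth contributes $1/4$ to $w^T\hat y$.

Consider a stable set. By (P), its outermost edges have pairwise unrelated nodes in $T_2$. The weight of an edge is the fraction of the leaves of $T_2$ below its node. Hence the outermost edges have total weight at most $1$.

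Let $b(r,u,v)$ be outermost, of depth $i$. The members of depth $i+j$ inside it use distinct descendants of $u$, so there are at most $q^j$ of them. This edge and the members inside it therefore weigh at most

$$\sum_{j\ge0}q^j(2q)^{-i-j}=2(2q)^{-i}.$$

Summing over the outermost edges gives the claim. $\square$

It remains to show that no small integer vector separates $y$ from the stable sets. Fix $c\in\{0,\dots,q-1\}^B$, write $c(r,u,v)$ for its entries, and put

$$\mu_r=\sum_{i=0}^d\ \sum_{u,v\text{ of depth }i}q^{-i}c(r,u,v).$$

Then $c^Ty=\frac1{4m}\sum_r\mu_r$.

A *bundle* is a stable set consisting of an edge $b(r,u,v)$ and possibly some edges inside it. We call $r$ its *copy* and $v$ its *top*.

The next lemma is the main step. Its proof compares two collections of bundles. If the part of $T_2$ on which $c$ is nonzero branches often, its lowest nodes already give enough weight. If it branches rarely, most of it fits into the thinner tree $T_1$.

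**Lemma 10** *For each $r$ there is a collection of bundles of copy $r$, with pairwise unrelated tops, whose total $c$-weight is at least $\mu_r/2$.*

**Proof.** Call $v\in T_2$ *active* if $c(r,u,v)\ge1$ for some $u$. If no node is active, then $\mu_r=0$ and there is nothing to prove. Otherwise let $v_1,\dots,v_\lambda$ be the active nodes without active proper descendants, from left to right. One edge of positive weight at each $v_k$ gives a collection of weight at least $\lambda$. It suffices to find a second collection of weight at least $\mu_r-\lambda$.

*Choosing cells.* For $k<\lambda$ let $p_k$ be the depth of the lowest common ancestor of $v_k$ and $v_{k+1}$. Choose $t_1$ uniformly in $[0,1)$, and put

$$t_{k+1}=t_k+q^{-p_k-1}.$$

Let $v$ be active, of depth $i$. The indices $k$ for which $v_k$ lies in the subtree of $v$ form a nonempty interval $\{f(v),\dots,g(v)\}$. Let $u(v)$ be the cell of depth $i$ that contains the fractional part of $t_{f(v)}$. This cell is uniformly distributed, so

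$$\mathbb E\sum_{v\text{ active}}c(r,u(v),v)=\mu_r.\tag{3}$$

*Discarding nodes.* Call the active node $v$ *good* if $\lfloor q^it_{f(v)}\rfloor=\lfloor q^it_{g(v)}\rfloor$, and *bad* otherwise. The fractional part of $q^it_{f(v)}$ is uniform, and $t_{g(v)}-t_{f(v)}$ is not random. Hence

$$\Pr[v\text{ is bad}]\le q^i\big(t_{g(v)}-t_{f(v)}\big)=\sum_{k=f(v)}^{g(v)-1}q^{\,i-p_k-1}.$$

A fixed $k$ occurs in this sum only if $v$ is a common ancestor of $v_k$ and $v_{k+1}$. There is one such node at each depth $i\le p_k$. The expected number of bad nodes is therefore at most

$$\sum_{k=1}^{\lambda-1}\sum_{i=0}^{p_k}q^{\,i-p_k-1}\le\frac\lambda{q-1}.$$

Each bad node contributes at most $q-1$ to the sum in (3). So we can fix $t_1$ such that the edges $b(r,u(v),v)$ with $v$ good have total $c$-weight at least $\mu_r-\lambda$.

*Forming bundles.* Group the good nodes by their highest good ancestor, counting a node as its own ancestor. These highest nodes are pairwise unrelated. We claim that the edges of each group form a bundle.

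Let $v$ be the highest node of a group. Since $v$ is good, the numbers $t_{f(v)},\dots,t_{g(v)}$ have the same integer part. We subtract it, so that they lie in $[0,1)$. Every $v'$ in the group is good, so the cell $u(v')$ contains all of $t_{f(v')},\dots,t_{g(v')}$. For two nodes $v',v''$ of the group there are two cases, up to symmetry.

1. The node $v''$ is a proper descendant of $v'$. Then both $u(v')$ and $u(v'')$ contain $t_{f(v'')}$, and $u(v'')$ has greater depth. So (I) holds.

2. The node $v'$ is left of $v''$. Let their lowest common ancestor have depth $p$, and consider its child whose subtree contains $v'$. Let $k$ be the last index with $v_k$ in that subtree. Then $f(v')\le k<f(v'')$ and $p_k=p$. Hence $t_{f(v'')}-t_{f(v')}\ge q^{-p-1}$, and these two points lie in different cells of depth $p+1$. Both $u(v')$ and $u(v'')$ have depth at least $p+1$, so $u(v')$ is left of $u(v'')$. So (P) holds.

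Thus the edges of the group form a stable set. By the first case, all the others lie inside $b(r,u(v),v)$. $\square$

Different bundles of the same copy may still be in conflict. We resolve this by combining bundles from different copies.

**Lemma 11** *For every $c\in\{0,\dots,q-1\}^B$ we have $c^Ty\le\alpha(c)$.*

**Proof.** Take the collections of Lemma 10 for all $r$. Order their bundles by $X<X'$ if the copy of $X$ is smaller than that of $X'$ and the top of $X$ is left of that of $X'$. This is a strict partial order. By (P), the bundles of a chain are disjoint and their union is stable.

Consider an antichain. Represent each bundle in it by the interval of leaves below its top, and let $\mathcal F_r$ contain the intervals from copy $r$. Lemma 6 applies with $N=M=m$. The members of $\mathcal F_r$ are disjoint, so at most one of them contains $z_r$. The antichain therefore has fewer than $2m$ elements.

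By Theorem 4 the bundles can be partitioned into at most $2m$ chains. Consequently

$$\alpha(c)\ge\frac1{2m}\sum_{r=1}^m\frac{\mu_r}2=c^Ty.\qquad\square$$

**Theorem 12** *For all integers $n\ge4$ and $\Delta\ge1$, the worst-case gap over pseudoknot-free RSA graphs of length at most $n$ satisfies*

$$\max\Big\{1,\ \frac{\ln(n/4)}{40\ln(\Delta+1)}\Big\}\le\gamma_\Delta(n)\le5+\frac{6\ln n}{\ln(\Delta+1)}.$$

**Proof.** Every gap is at least $1$. Take $q=3\Delta+1$ and $d=\lfloor\ln(n/4)/\ln(2q^2)\rfloor$. Then $G_{q,d}$ has length at most $n$. Lemmas 11 and 3 show that $\hat y\in Q_\Delta(G_{q,d})$. By Lemma 9 the gap is at least

$$\frac{d+1}8\ge\frac{\ln(n/4)}{8\ln(2q^2)}.$$

Moreover $2q^2\le(\Delta+1)^5$. This is an equality for $\Delta=1$, and it follows from $2q^2\le18(\Delta+1)^2$ for $\Delta\ge2$. The lower bound follows.

The upper bound uses the standard grouping of weights by magnitude. Let $G$ have length at most $n$, so that there are at most $n^3$ variables. Let $x\in Q_\Delta(G)$, and scale $w\ge0$ so that its largest entry is $1$. Every edge lies in some RSA alignment, so $\mathrm{opt}(w)\ge1$. Hence the entries below $n^{-3}$ contribute at most $\mathrm{opt}(w)$ to $w^Tx$.

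Round the other entries down to powers $2^{-j}$ with $0\le j\le\lceil3\log_2n\rceil$. This loses a factor of at most $2$. Put $s=1+\lfloor\log_2\Delta\rfloor$, so that $s\ge\log_2(\Delta+1)$. Split the exponents into at most $2+3\ln n/\ln(\Delta+1)$ groups of at most $s$ consecutive values.

The rounded entries of one group form a vector $w'\le w$ that is a positive multiple of a vector in $\{0,\dots,\Delta\}^{E\cup B}$. Therefore $w'^Tx\le\mathrm{opt}(w')\le\mathrm{opt}(w)$. Summing over the groups gives the bound. $\square$

## 4 Consequences for branch-and-cut algorithms

No efficient separation algorithm for general extended cliques is given in [8]. None is needed to obtain the guarantee of Theorem 7.

**Corollary 13** *Let $G$ be pseudoknot-free with $h$ hairpins, and let $w\ge0$ be rational. In polynomial time one can find at most $2|E|+2h|B|$ extended clique inequalities that, together with $x\ge0$, imply $w^Tx\le(1+H_h)\,\mathrm{opt}(w)$.*

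**Proof.** The numbers $W(e)$ of Lemma 5 are longest path lengths in acyclic graphs. The layers change only at the values $W(e)$ and $W(e)-w_e$. So there are at most $2|E|$ nonempty layers of $E$ and at most $2|B|$ of $B$. Split each layer of $B$ according to the length of a longest "precedes" chain in the layer that ends in the given edge. This yields the partitions used in the proof of Theorem 7. $\square$

The cliques that are separated in polynomial time in [8] consist of alignment edges only. These do not suffice.

**Lemma 14** *For every even $n\ge2$ there is a pseudoknot-free RSA graph of length $n$ with one hairpin on which $x\ge0$, the inequalities (1), and the inequalities (2) for $K\subseteq E$ have gap greater than $n/4$.*

**Proof.** Let $n=2p$ and $S_1=S_2=\mathtt A^p\mathtt U^p$. Pair position $i$ of $S_1$ with position $2p+1-i$, and take all alignment edges. The $p^2$ base pair edges with $J(b)=[s,s+p]$, $1\le s\le p$, form a clique by Lemma 1. Give them $w_b=1$ and $y_b=1/(2p-1)$, and let all other entries be zero. Then $\mathrm{opt}(w)=1$ and $w^T\hat y>p/2$.

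The point $\hat y$ satisfies (1). It equals $1/(2p-1)$ on alignment edges between equal letters and vanishes on the other alignment edges. An edge between two $\mathtt A$'s is never in conflict with an edge between two $\mathtt U$'s. Conflicting edges $(i,j)$ of the same kind have different values $i-j$, and there are $2p-1$ such values. So $\hat y(K)\le1$ for every extended clique $K\subseteq E$. $\square$

Admitting base pair edges into the cliques thus lowers the worst-case gap from at least linear to logarithmic. To reach a constant, the coefficients must grow polynomially.

**Corollary 15** *Let $n\ge4$ and $\rho\ge1$. Suppose that every pseudoknot-free RSA graph of length at most $n$ is given a system of valid inequalities with integer coefficients and gap at most $\rho$. Then one of these systems has a coefficient of absolute value at least $(n/4)^{1/(40\rho)}-1$.*

**Proof.** If all coefficients are bounded by $\Delta$, each relaxation contains $Q_\Delta(G)$. Hence $\rho\ge\gamma_\Delta(n)$, and Theorem 12 applies. $\square$

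Finally, the logarithmic bound for extended cliques depends on the absence of pseudoknots. We show this with the familiar lexicographic powers of the pentagon.

**Lemma 16** *If pseudoknots are allowed, then for every $k\ge1$ there is an RSA graph $G$ of length $2\cdot5^k$ for which $Q_{\rm ext}(G)$ has gap at least $(5/4)^k$.*

**Proof.** The orders $13245$ and $21435$ disagree exactly on the pairs $12$, $23$ and $34$. The orders $23145$ and $23514$ disagree exactly on $45$ and $51$. Extend these four orders lexicographically to $\{1,\dots,5\}^k$.

Let $S_1=S_2=\mathtt A^{5^k}\mathtt U^{5^k}$. Use the four orders, in turn, to label the $\mathtt A$'s of $S_1$, the $\mathtt A$'s of $S_2$, the $\mathtt U$'s of $S_1$ and the $\mathtt U$'s of $S_2$. Pair equal labels in $S_1$, and let $E$ join equal letters with equal labels.

There is one base pair edge per label. Two of them are in conflict exactly if the first symbols in which their labels differ are adjacent on the cycle $12345$. By induction on $k$, cliques and stable sets have at most $2^k$ members. Apply Lemma 3 with $y_b=2^{-k}$, and take weight one on $B$ and zero on $E$. $\square$

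## 5 Conclusion

For two sequences without pseudoknots, the extended clique relaxation has worst-case gap $(1+o(1))\ln n$. Inequalities with bounded integer coefficients can improve only the constant factor. The lower bound of Theorem 12 also holds for the two-sequence Generalized Maximum Trace polytope of [8]. Take the two generating edges of each $b(r,u,v)$ as a block, so that the feasible sets of blocks are the stable sets.

The results concern linear relaxations in the original variables, before branching. The constants in Theorem 12 have not been optimized, and its lower bound is informative only for very long sequences. Its weights depend on position and span a wide range. Some such feature is unavoidable, since $Q_\Delta(G)$ is exact for integer weights up to $\Delta$.

We have not determined the leading constant of $\gamma_1(n)$, the growth of the extended clique gap with pseudoknots, or the complexity of separating all extended cliques.
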